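\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\lm}{\lambda}

\begin{document}

\title{\bf Sharp Optional Stopping Theorems and Maximal Inequalities for Unbounded Continuation Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how fast the continuation region of a stopping rule may grow before optional stopping fails. Consider a local super-martingale which stays above $-g(V_t)$ before it is stopped, and whose stopped value has an integrable negative part. Here $V$ is the quadratic variation with jumps truncated at $1$, $g$ is positive and non-decreasing, and $g(v)/\sqrt v$ is eventually non-decreasing. We show that optional stopping holds for all such processes if and only if Kolmogorov's integral of $g$ diverges. If the final jump is bounded from below, the criterion becomes the Dvoretzky--Erd\H{o}s integral of dimension three. For the untruncated quadratic variation and arbitrary jumps, the criterion is that $g(v)-\sqrt v$ be bounded from above. We also obtain $L^1$ maximal inequalities with best constants for martingales dominated by their square function.
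\end{abstract}

\section{Introduction}

Doob's optional stopping theorem \cite{Doob} requires some control of the paths which have not yet been stopped. Chen \cite[Theorem 1]{Chen} obtained this control from the stopping rule itself. He proved that optional stopping holds for a discrete-time super-martingale if $X_\tau$ exists and is integrable, and $|X_k|<C$ for all $k<\tau$. Nothing is assumed about the distribution of $\tau$. Many sequential procedures, however, continue in a region which widens as observations accumulate. Our purpose is to find exactly which growing boundaries can replace the constant $C$.

The answer depends on how the jumps enter the time scale, and on the final jump. For an arbitrary local super-martingale, with time $v$ measured by the truncated quadratic variation, the boundary
\begin{equation}\label{lil}
\sqrt{v\,(2\ln\ln v+p\ln\ln\ln v)}\qquad(v\text{ large})
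\end{equation}
can replace $C$ if and only if $p\le3$. If the final jump is bounded from below, the condition becomes $p\le5$. If $v$ is the full quadratic variation and the jumps are arbitrary, then $C+\sqrt v$ is the largest possible boundary, up to the value of $C$. In each case only the lower side of the region needs to be restricted.

Earlier refinements of Doob's theorem mostly use distributional information. Klass \cite{Klass} found the best condition on the law of $\tau$ for Wald's equation. Az\'ema, Gundy and Yor \cite{AGY}, and in full generality Hulley and Ruf \cite{HR}, characterized uniformly integrable martingales through the tail of the supremum, together with conditions on the jumps and the limit. Klass and de la Pe\~na \cite{KP} recently expressed the defect in Wald's equation as a limit, assuming only that the stopped value is integrable. These results do not say which regions force the tail condition to hold or the defect to vanish. Exit times of Brownian motion from square-root regions were studied by Shepp \cite{Shepp} and Novikov \cite{Novikov}.

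The integrals in our theorems are classical. They occur in the upper and lower class tests of Kolmogorov, Petrovsky, Erd\H{o}s and Feller (see \cite{Feller}), and of Dvoretzky and Erd\H{o}s \cite{DE}. Sasai, Miyabe and Takemura \cite{SMT} proved the former test for self-normalized martingales with predictably bounded increments. For Brownian motion, the dimension three is explained by the familiar change of measure to the Bessel process. For random walks with a moment of order greater than three, the corresponding law of the iterated logarithm is due to Hambly, Kersting and Kyprianou \cite{HKK}. Lower functions also appear in criteria of Novikov--Kazamaki type for stochastic exponentials \cite{CS,Ruf}. To our knowledge, the characterizations below, which cover general super-martingales and exhibit the effect of the final jump, are new.

Our proofs use mixtures of exponential processes, as in Robbins and Siegmund \cite{RS}, with each component frozen at its own time, as in \cite{SMT}. For the square-root boundary we use Burkholder's method of special functions \cite{Burkholder} in pathwise form; compare \cite{BS}.

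Section 2 contains the optional stopping theorems and their converses. Section 3 treats maximal inequalities, and Section 4 concludes. The proofs are collected in the Appendices.

The following notation is used. The filtration $(\F_t)_{t\ge0}$ satisfies the usual conditions. Processes are adapted and right-continuous with left limits, and local super- and sub-martingales have integrable initial values. Discrete time is included by putting $X_t=X_{\lfloor t\rfloor}$ and $\F_t=\F_{\lfloor t\rfloor}$. We write $\Delta X_t=X_t-X_{t-}$. The quadratic variation is $[X]$, with $[X]_0=0$ and continuous part $[X]^c$. Stopping times may be infinite, and $X_\tau=\lim_{t\to\infty}X_{\tau\wedge t}$ when the limit exists. For a non-decreasing process $V$, we put $V_{\infty-}=\lim_{t\to\infty} V_t$. Finally, $x^\pm=(\pm x)\vee0$, $\I_A$ is the indicator of $A$, and $\E[Y;A]=\E[Y\I_A]$. Standard facts of stochastic calculus can be found in \cite{Protter}.

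\section{Optional Stopping Theorems}

Let $X$ be a local super-martingale and $\tau$ a stopping time. We say that \emph{optional stopping holds up to $\tau$} if, for all stopping times $\tau_1\le\tau_2\le\tau$, the variables $X_{\tau_1}$ and $X_{\tau_2}$ exist, are integrable, and satisfy
\[
\E[X_{\tau_2}\mid\F_{\tau_1}]\le X_{\tau_1}\quad\text{almost surely}.
\]
A \emph{clock} for $X$ is a process $V$ with $V_0=0$ such that both $V$ and $[X]-V$ are non-decreasing. A \emph{boundary} is a non-decreasing function $g:[0,\infty)\to(0,\infty)$. Our basic assumptions are
\begin{gather}
X_t\ge-g(V_t)\quad\text{for all }t<\tau,\text{ almost surely},\label{region}\\
\E\Big[\liminf_{t\to\infty}X_{\tau\wedge t}^-\Big]<\infty.\label{int}
\end{gather}
Condition (\ref{int}) is clearly necessary for optional stopping up to $\tau$.

Call $g$ \emph{regular} if $h(v)=g(v)/\sqrt v$ is non-decreasing for all large $v$. For $\kappa\in\{1,3\}$, define
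\[
I_\kappa(g)=\int_1^\infty h(v)^\kappa e^{-h(v)^2/2}\,\frac{dv}{v}.
\]
For the boundary (\ref{lil}), $I_\kappa(g)=\infty$ exactly when $p\le\kappa+2$.

Fix any constant $B\ge1$ and put
\[
b(v)=\frac{B\sqrt{v+20}}{(\ln\ln(v+20))^{3/2}}.
\]
This function is smooth, increasing and at least $B$. Its order of growth is the one permitted for increments in Feller's test \cite{Feller}. We consider clocks such that
\begin{equation}\label{clock}
\Delta V_t\le b(V_{t-})^2\quad\text{whenever }\Delta X_t<0.
\end{equation}
For every $X$, the \emph{truncated quadratic variation}
\[
V_t=[X]^c_t+\sum_{0<u\le t}\big((\Delta X_u)^2\wedge1\big)
\]
is such a clock. If $\Delta X_t\ge-b([X]_{t-})$ for all $t$, one may also take $V=[X]$. Our main result is as follows.

\begin{theorem}\label{T1}
Let $X$ be a local super-martingale, $V$ a clock satisfying (\ref{clock}), and $g$ a regular boundary with $I_1(g)=\infty$. If a stopping time $\tau$ satisfies (\ref{region}) and (\ref{int}), then optional stopping holds up to $\tau$.
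\end{theorem}

A bound on the final jump alone permits a larger region.

\begin{theorem}\label{T2}
In Theorem \ref{T1}, the assumption $I_1(g)=\infty$ can be replaced by $I_3(g)=\infty$, provided that
\begin{equation}\label{last}
\Delta X_\tau\ge-b(V_{\tau-})\quad\text{almost surely on }\{0<\tau<\infty\}.
\end{equation}
\end{theorem}

Both theorems are proved in Appendix \ref{AppT1}.

Theorem 1 of \cite{Chen} follows by taking $g(v)=C\vee\sqrt v$ in Theorem \ref{T1} and, for a martingale, applying the result to $-X$ as well. Its two special cases are included. Indeed, $|X_{\tau\wedge k}|\le|X_0|+C+\varDelta$ if the increments are bounded by $\varDelta$, and Fatou's lemma gives the required integrability if $X\ge0$.

Neither integral condition can be weakened, even for discrete-time martingales of one sign.

\begin{theorem}\label{T3}
Let $\kappa\in\{1,3\}$, let $g$ be a regular boundary with $I_\kappa(g)<\infty$, and put $x=1\wedge(g(0)/2)$. There exist a non-negative discrete-time martingale $Y$ with $Y_0=x$ and an almost surely finite stopping time $\tau\ge1$ such that:

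(I) $Y_k\le g(kx^2)$ for $0\le k<\tau$, and $|Y_k-Y_{k-1}|=x$ for $1\le k<\tau$.

(II) $|Y_\tau-Y_{\tau-1}|$ equals $x$ if $\kappa=3$, and is at least $x$ if $\kappa=1$.

(III) $\E[Y_\tau]<Y_0$.

Hence $X=-Y$, with its truncated quadratic variation, satisfies (\ref{region})--(\ref{clock}), and also (\ref{last}) if $\kappa=3$, but optional stopping fails.
\end{theorem}

The construction is given in Appendix \ref{AppT3}.

If large jumps are counted in full, the admissible regions are smaller. No regularity is needed in this case.

\begin{theorem}\label{T4}
Let $g$ be a boundary. Optional stopping holds up to $\tau$ for every local super-martingale $X$ and stopping time $\tau$ satisfying (\ref{region}) and (\ref{int}) with $V=[X]$ if and only if
\[
\sup_{v\ge0}\,\big(g(v)-\sqrt v\,\big)<\infty.
\]
\end{theorem}

The proof is in Appendix \ref{AppT4}. It also shows that the constant in the boundary $C+\sqrt v$ cannot be replaced by an integrable random variable.

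For jumps of the same order as $\sqrt{[X]}$, there is an explicit critical slope.

\begin{theorem}\label{T5}
Let $\beta>0$ and $c_\beta=(1+\sqrt{1+\beta^2})/\beta$. Let $X$ be a local super-martingale, $V=[X]$, and $\tau$ a stopping time such that $\Delta X_t\ge-\beta\sqrt{1+V_{t-}}$ for $0<t<\tau$. If (\ref{region}) and (\ref{int}) hold with $g(v)=C+c\sqrt{1+v}$, where $C\ge0$ and $0<c<c_\beta$, then optional stopping holds up to $\tau$. This is false for $c=c_\beta$, even if $C=0$ and the jump bound also holds at $\tau$.
\end{theorem}

The proof is in Appendix \ref{AppT5}. In particular, $b(v)$ cannot be replaced by any positive multiple of $\sqrt{1+v}$ in Theorems \ref{T1} and \ref{T2}.

Applying Theorem \ref{T1} to $X$ and $-X$ gives the following criterion. Theorems \ref{T2}, \ref{T4} and \ref{T5} have two-sided versions of the same kind.

\begin{corollary}\label{C1}
Let $X$ be a local martingale, $V$ a clock with $\Delta V_t\le b(V_{t-})^2$ for all $t$, and $g$ a regular boundary with $I_1(g)=\infty$. Suppose that $|X_t|\le g(V_t)$ for all $t<\tau$ and that $\liminf_{t\to\infty}|X_{\tau\wedge t}|$ is integrable. Then $(X_{\tau\wedge t})_{t\ge0}$ is a uniformly integrable martingale. In particular, $\E[X_\tau]=\E[X_0]$.
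\end{corollary}

For random walks, the region can be described in terms of the sample size.

\begin{corollary}\label{C2}
Let $S_n=Y_1+\cdots+Y_n$, where the $Y_i$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty]$. Let $C\ge0$ and $0<c<\sigma$. If $\tau$ is an almost surely finite stopping time with $\E|S_\tau|<\infty$ and
\[
|S_n|\le C+c\sqrt{2n\ln\ln(n+3)}\quad\text{for all }n<\tau,
\]
then $\E[S_\tau]=0$. For the simple symmetric random walk, this is false whenever $c>\sigma=1$ and $C\ge2$.
\end{corollary}

The proof is in Appendix \ref{AppC2}.

\section{Maximal Inequalities}

When optional stopping holds up to $\tau$, we have $X^-_{\tau\wedge t}\le\E[X_\tau^-\mid\F_t]$. Doob's maximal inequality therefore controls the whole path by the stopped value.

\begin{corollary}
Under the sufficient conditions of any of Theorems \ref{T1}, \ref{T2}, \ref{T4} and \ref{T5},
\[
\Pr\Big\{\inf_{t\ge0}X_{\tau\wedge t}\le-\gamma\Big\}\le\frac{\E[X_\tau^-]}{\gamma}\qquad\text{for all }\gamma>0.
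\]
\end{corollary}

In a bounded region, integrability of $X_\tau$ trivially makes the supremum integrable. This remains true for a martingale dominated by its square function, and the best constants can be found.

\begin{theorem}\label{T6}
Let $C>0$, let $X$ be a local martingale with $|X_0|\le C$, and let $\tau$ be a stopping time. Suppose that $X_t^2\le C^2+[X]_t$ for all $t<\tau$ and that $\liminf_{t\to\infty}|X_{\tau\wedge t}|$ is integrable. Then $X_\tau$ exists and, with $\sup\emptyset=0$,
\begin{align}
\E\Big[\sup_{t<\tau}|X_t|\Big]&\le2\,\E|X_\tau|+C-\frac{\E[X_0^2]}{C},\label{max2}\\
\E\Big[\sup_{t\ge0}|X_{\tau\wedge t}|\Big]&\le3\,\E|X_\tau|+C-\frac{\E[X_0^2]}{C}.\label{max3}
\end{align}
The constants $2$ and $3$ are best possible, already for non-negative continuous-time martingales with $X_0=C=1$.
\end{theorem}

The proof is in Appendix \ref{AppT6}. If the region is widened by any factor $c>1$, no such inequalities hold. Indeed, the example of Appendix \ref{AppT4} with $g(v)=1\vee c\sqrt v$ starts at $1$ and has stopped value $0$, so its supremum is not integrable.

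\section{Conclusion}

We have shown that optional stopping does not need a bounded continuation region. Among regular boundaries, with truncated jumps in the clock, the exact criterion is Kolmogorov's test. It becomes the three-dimensional Dvoretzky--Erd\H{o}s test when the final jump is controlled. With the full quadratic variation and arbitrary jumps, the exact boundary is $C+\sqrt v$. These conditions are sharp for the stated classes of processes, although an individual process may allow a larger region. We have not treated irregular boundaries in Theorems \ref{T1}--\ref{T3}, and we do not claim that the iterated logarithm factor in $b$ is optimal.

\appendix

\section{Preliminary Lemmas}\label{AppPre}

The first lemma is standard.

\begin{lemma}\label{Lclose}
Let $N$ be a local sub-martingale and $Y$ an integrable random variable such that $N_t\le\E[Y\mid\F_t]$ almost surely for each $t$. Then $N$ converges almost surely, $N_\sigma$ is integrable for every stopping time $\sigma$, and $\E[N_{\sigma_2}\mid\F_{\sigma_1}]\ge N_{\sigma_1}$ whenever $\sigma_1\le\sigma_2\le\infty$. This applies in particular if $N_t\le Y$ for all $t$.
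\end{lemma}

\begin{proof}
Let $M$ be the right-continuous version of $\E[Y\mid\F_t]$. Then $M-N$ is a non-negative local super-martingale, hence a super-martingale by Fatou's lemma. Convergence and optional stopping at arbitrary stopping times hold both for non-negative super-martingales and for uniformly integrable martingales. Apply this to $N=M-(M-N)$.
\end{proof}

For a semimartingale $Z$ with clock $V$, a time $r\ge0$ and a $C^2$ function $F(z,v)$, define
\begin{equation}\label{W}
W_t=F(Z_r,V_r)+\int_{(r,t]}F_z(Z_{u-},V_{u-})\,dZ_u,\qquad t\ge r.
\end{equation}

\begin{lemma}\label{Lito}
Almost surely, $W_t\le F(Z_t,V_t)$ for every $t\ge r$ such that the following hold for all $u\in(r,t]$:
\begin{gather}
F_{zz}\ge0\quad\text{and}\quad F_v+\tfrac12F_{zz}\ge0\quad\text{at }(Z_{u-},V_{u-}),\label{diff}\\
F(Z_u,V_u)\ge F(Z_{u-},V_{u-})+F_z(Z_{u-},V_{u-})\Delta Z_u.\label{jump}
\end{gather}
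\end{lemma}

\begin{proof}
By It\^o's formula, with all derivatives evaluated at $(Z_{u-},V_{u-})$,
\[
F(Z_t,V_t)-W_t=\int_r^tF_v\,dV^c+\frac12\int_r^tF_{zz}\,d[Z]^c+\sum_{r<u\le t}\big(F(Z_u,V_u)-F(Z_{u-},V_{u-})-F_z\Delta Z_u\big).
\]
Since $[Z]^c-V^c$ is non-decreasing, the two integrals have a non-negative sum by (\ref{diff}). The jump terms are non-negative by (\ref{jump}).
\end{proof}

Now assume (\ref{region}) and (\ref{int}), and stop $V$ at $\tau$. For a constant $C\ge0$, put
\[
Z_t=-X_{\tau\wedge t}-C,\qquad \xi=\liminf_{t\to\infty}Z_t^+.
\]
Then $Z$ is a local sub-martingale with clock $V$, and $\xi$ is integrable. A \emph{test event at time $r$} is an event $A\in\F_r$ such that, for some finite $m$,
\[
A\subseteq\{\tau>r,\ Z_r>0,\ V_r\le m\}.
\]
On such an event $(Z_r,V_r)$ is bounded, because $Z_r\le g(m)$.

\begin{lemma}\label{Lreduce}
Suppose that there is a constant $K\ge1$ such that $\E[Z_r;A]\le K\,\E[1+\xi;A]$ for all $r\ge0$ and all test events $A$ at time $r$. Then optional stopping holds up to $\tau$.
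\end{lemma}

\begin{proof}
The hypothesis gives $Z_r\le K\,\E[1+\xi\mid\F_r]$ on $\{\tau>r,\ Z_r>0\}$. The same inequality is trivial on $\{Z_r\le0\}$. It also holds on $\{\tau\le r\}$, where $\xi=Z_r^+$. Apply Lemma \ref{Lclose} to $Z$.
\end{proof}

\begin{lemma}\label{Ltest}
Let $A$ be a test event at time $r$, and $\sigma$ a stopping time with $\sigma\ge r$ on $A$. Suppose that, on $A$, the integrand in (\ref{W}) is non-negative on $(r,\sigma]$, and $\sup_{t\ge r}W_{\sigma\wedge t}$ is at most a constant multiple of $1+\xi$. Then $W_\sigma$ exists and is integrable on $A$, and
\[
\E[F(Z_r,V_r);A]\le\E[W_\sigma;A].
\]
\end{lemma}

\begin{proof}
Let $N_t=\I_A(W_{\sigma\wedge t}-W_r)$ for $t\ge r$, and $N_t=0$ for $t<r$. This is the integral of a non-negative, locally bounded, predictable process with respect to $Z$, so it is a local sub-martingale. Since $W_r$ is bounded on $A$, Lemma \ref{Lclose} applies and gives $\E[N_\infty]\ge0$.
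\end{proof}

Define $\psi(y)=y-\ln(1+y)$ for $y>-1$, and $\psi(y)=\infty$ for $y\le-1$. From $\psi(y)=\int_0^y\frac{u}{1+u}\,du$ for $y>-1$, we obtain
\begin{equation}\label{psi}
\psi(y)\ge\frac{y^2}{2(1+y^+)},\qquad y\in\R.
\end{equation}

\begin{lemma}\label{Lexp}
Let $\lm>0$, let $a(v)\ge0$ be smooth with $0\le a'\le\lm^2/2$, and put
\begin{equation}\label{F}
F(z,v)=\frac{e^{\lm z}-1}{\lm}\,e^{-a(v)}.
\end{equation}
Then $F_z=e^{\lm z-a(v)}$, and the following statements hold.

(I) The inequalities (\ref{diff}) hold everywhere.

(II) If $v'\ge v$ and $a(v')-a(v)\le\psi(\lm d)$, then $F(z+d,v')\ge F(z,v)+F_z(z,v)\,d$.

(III) $ze^{-a(v)}\le F(z,v)\le zF_z(z,v)$. Hence $F(z,v)+F_z(z,v)\,d\le F_z(z,v)(z+d)^+$ for all $d$.

(IV) If $G>0$ and $z\le G$, then $F(z,v)\le z^+e^{\lm G-a(v)}/(1\vee\lm G)$.
\end{lemma}

\begin{proof}
We have $F_{zz}=\lm F_z>0$ and $F\le F_z/\lm$. Thus $F_v=-a'F\ge-\lm F_z/2$, which proves (I). For (II), put $j=a(v')-a(v)$. Then $e^{\lm d-j}\ge1+\lm d$, so
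\[
\lm\big(F(z+d,v')-F(z,v)\big)=F_z(z,v)\big(e^{\lm d-j}-1\big)+e^{-a(v)}-e^{-a(v')}\ge\lm F_z(z,v)\,d.
\]
Statement (III) follows from $y\le e^y-1\le ye^y$. Statement (IV) is trivial for $z\le0$. For $z>0$, it holds because $(e^y-1)/y$ is increasing and at most $e^y/(1\vee y)$ on $(0,\infty)$.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{AppT1}

Take $\kappa=1$ for Theorem \ref{T1} and $\kappa=3$ for Theorem \ref{T2}. Put $f(y)=y^\kappa e^{-y^2/2}$, which decreases on $[2,\infty)$. Replacing $g$ by $g\vee2\sqrt v$ preserves all hypotheses, since for large $v$ the function $h$ is either unchanged or becomes identically $2$. We may therefore assume that $h$ is non-decreasing and at least $2$ on some interval $[v_0,\infty)$.

\subsection{Construction of the Mixing Measures}

For small $\lm>0$, define
\[
v_\lm=\lm^{-4},\qquad \ell=\ell(\lm)=2\sqrt{\ln\ln(1/\lm)},\qquad a_\lm(v)=\int_0^v\frac{\lm^2\,dy}{2(1+\lm b(y))}.
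\]
With $G=g+b$, put
\[
\Psi_\lm(w)=\frac{\exp(\lm G(w)-a_\lm(w))}{(1\vee\lm G(w))^{(\kappa-1)/2}}\quad\text{for }0\le w\le v_\lm,
\]
and $\Psi_\lm(w)=0$ for $v_\lm<w\le\infty$. Choose $\lm_0>0$ so small that, for all $0<\lm\le\lm_0$,
\begin{equation}\label{small}
\frac1\lm\ge\max\{v_0,20,8\ell\},\qquad \ell^2\ge128B,\qquad b(v_\lm)^2\le v_\lm,\qquad \ell\sqrt\lm+\lm b(1/\lm)\le1.
\end{equation}
Let $\Lambda=\{\lm\in(0,\lm_0]:h(2v_\lm)\le\ell(\lm)\}$.

\begin{lemma}\label{Lmix}
(I) For $\lm\in\Lambda$, we have $\lm^{-1}\exp(\lm g(2v_\lm)-a_\lm(v_\lm))\le1$.

(II) There is a constant $K\ge1$ such that, for every $\eta\in(0,\lm_0]$, some probability measure $\nu$ on $\Lambda\cap(0,\eta]$ satisfies
\[
\int\Psi_\lm(w)\,\nu(d\lm)\le K\quad\text{for all }w\in[0,\infty].
\]
\end{lemma}

\begin{proof}
For $w\ge1/\lm$, write $u=\lm\sqrt w$ and $\delta=b(w)/\sqrt w$. By (\ref{small}),
\begin{equation}\label{delta}
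\delta\le\frac{16B}{\ell^3}\le\frac1{8\ell}.
\end{equation}
Since $b$ is increasing,
\begin{equation}\label{alow}
a_\lm(w)\ge\frac{u^2}{2(1+u\delta)}\ge\max\Big\{\frac u4\min\Big(u,\frac1\delta\Big),\ \frac{u^2}2-\frac{u^3\delta}2\Big\}.
\end{equation}
At $w=v_\lm$ we have $u=1/\lm\ge8\ell$, so $a_\lm(v_\lm)\ge2\ell/\lm$. For $\lm\in\Lambda$ we also have $\lm g(2v_\lm)\le\sqrt2\,\ell/\lm$. The expression in (I) is thus at most $\lm^{-1}e^{-1/\lm}\le1$.

For (II), define
\[
\mu(d\lm)=\I_\Lambda(\lm)\,f(h(2v_\lm))\,\frac{d\lm}{\lm}.
\]
The substitution $v=2\lm^{-4}$ and the assumption $I_\kappa(g)=\infty$ give $\int_0^\eta f(h(2v_\lm))\,d\lm/\lm=\infty$. The part of this integral outside $\Lambda$ is at most
\[
\int_0^\eta f(\ell(\lm))\frac{d\lm}{\lm}=\int_0^\eta\frac{\ell(\lm)^\kappa}{\ln^2(1/\lm)}\,\frac{d\lm}{\lm}<\infty.
\]
Hence $\mu((0,\eta])=\infty$. The density of $\mu$ is locally bounded on $(0,\lm_0]$, so $\mu([\eta',\eta])=1$ for some $\eta'>0$. Let $\nu$ be the restriction of $\mu$ to $[\eta',\eta]$.

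Fix $w<\infty$, and consider $\lm\in\Lambda$ with $w\le v_\lm$. If $w\le1/\lm$, then $\lm G(w)\le\ell\sqrt\lm+\lm b(1/\lm)\le1$, so $\Psi_\lm(w)\le e$. Otherwise, write $h=h(w)$. Then
\[
2\le h\le h(2v_\lm)\le\ell,\qquad \lm G(w)=u(h+\delta).
\]
There are three cases.
\begin{itemize}
\item If $u\le1/h$, then $\lm G(w)\le2$, so $\Psi_\lm(w)\le e^2$.
\item If $u\ge8h$, then (\ref{delta}) and (\ref{alow}) give $a_\lm(w)\ge2uh\ge\lm G(w)$, so $\Psi_\lm(w)\le1$.
\item If $1/h<u<8h$, then $u\delta\le1$ and $u^3\delta/2\le4096B$. Since $f(h(2v_\lm))\le f(h)$, inequality (\ref{alow}) gives
\[
\Psi_\lm(w)f(h(2v_\lm))\le K_1\,h^\kappa(uh)^{-(\kappa-1)/2}e^{-(u-h)^2/2},\qquad K_1=e^{1+4096B}.
\]
\end{itemize}
Here $h$ does not depend on $\lm$, and $d\lm/\lm=du/u$. In the last case, the range $u\ge h/2$ contributes at most
\[
K_1h^\kappa\Big(\frac{h^2}2\Big)^{-(\kappa-1)/2}\,\frac2h\,\sqrt{2\pi}\le4\sqrt{2\pi}\,K_1
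\]
to $\int\Psi_\lm(w)\,\nu(d\lm)$. The range $1/h<u<h/2$ contributes at most $K_1h^3e^{-h^2/8}\ln(h^2/2)$, which is bounded over $h\ge2$. All other values of $\lm$ contribute at most $e^2$ in total, since $\nu$ has mass one. This proves (II).
\end{proof}

\subsection{Completion of the Proof}

Use the notation of Appendix \ref{AppPre} with $C=0$. Fix a test event $A$ at time $r$, with $V_r\le m$ on $A$. Take $\eta\in(0,\lm_0]$ with $\eta^{-4}>m$, and let $\lm\in\Lambda\cap(0,\eta]$. Define $F$ by (\ref{F}) with $a=a_\lm$, and $W$ by (\ref{W}).

We first check (\ref{jump}) at every time $t>0$. Put $d=\Delta Z_t$, $v=V_{t-}$ and $j=a_\lm(V_t)-a_\lm(v)$. If $d\le0$, then $\Delta V_t\le d^2$, so $j\le\lm^2d^2/2\le\psi(\lm d)$. If $d>0$, put $d_0=d\wedge b(v)$. Then $\Delta V_t\le d_0^2$ by (\ref{clock}), and (\ref{psi}) gives
\[
j\le\frac{\lm^2d_0^2}{2(1+\lm b(v))}\le\psi(\lm d_0)\le\psi(\lm d).
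\]
By Lemmas \ref{Lito} and \ref{Lexp},
\begin{equation}\label{WF}
W_t\le F(Z_t,V_t)\quad\text{for all }t\ge r.
\end{equation}

From now on we work on $A$. Define
\[
\theta=\inf\{t\ge r:V_t>v_\lm\},\qquad\sigma=\tau\wedge\theta,\qquad w=V_{\tau-}.
\]
Note that $\theta>r$ and that $w$ does not depend on $\lm$. By (\ref{region}) and the monotonicity of $g$, we have $Z_{t-}\le g(V_{t-})$ for all finite $t\in(r,\tau]$. For $r\le t<\sigma$, (\ref{WF}) gives
\begin{equation}\label{Wbound}
W_t\le\lm^{-1}e^{\lm g(v_\lm)}.
\end{equation}
We now bound the terminal value.

\emph{Case 1: $w>v_\lm$.} Then $\sigma=\theta<\tau$ and $V_{\theta-}\le v_\lm\le V_\theta$. If $\Delta Z_\theta\le0$, then $Z_\theta\le g(v_\lm)$. If $\Delta Z_\theta>0$, then $V_\theta\le v_\lm+b(v_\lm)^2\le2v_\lm$, so $Z_\theta\le g(2v_\lm)$. In both situations, (\ref{WF}) and Lemma \ref{Lmix}(I) give $W_\sigma\le1$.

\emph{Case 2: $w\le v_\lm$ and $\tau<\infty$.} Then $\sigma=\tau$ and $Z_\tau^+=\xi$. If $\kappa=1$, we use (\ref{WF}) only before $\tau$ and then apply Lemma \ref{Lexp}(III):
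\[
W_\tau\le F(Z_{\tau-},w)+F_z(Z_{\tau-},w)\Delta Z_\tau\le e^{\lm g(w)-a_\lm(w)}\,\xi\le\xi\,\Psi_\lm(w).
\]
If $\kappa=3$, then $Z_\tau\le G(w)$ by (\ref{last}). Since $V_\tau\ge w$, Lemma \ref{Lexp}(IV) gives
\[
W_\tau\le F(Z_\tau,V_\tau)\le\xi\,\Psi_\lm(w).
\]

\emph{Case 3: $w\le v_\lm$ and $\tau=\infty$.} Then $\sigma=\infty$ and $Z_t\le G(w)$ for all $t$. By Lemma \ref{Lexp}(IV),
\[
W_t\le Z_t^+\,\Psi_\lm(w)\,e^{a_\lm(w)-a_\lm(V_t)}.
\]
Since $V_t\to w$, we obtain $\liminf_{t\to\infty}W_t\le\xi\,\Psi_\lm(w)$.

For fixed $\lm$, the function $\Psi_\lm$ is bounded. So (\ref{Wbound}) and Cases 1 and 2 show that Lemma \ref{Ltest} applies. Together with Lemma \ref{Lexp}(III), it yields
\[
e^{-\eta^2m/2}\,\E[Z_r;A]\le\E[F(Z_r,V_r);A]\le\E[1+\xi\,\Psi_\lm(w);A].
\]
Integrate over $\lm$ with respect to the measure $\nu$ of Lemma \ref{Lmix}. By Tonelli's theorem,
\[
e^{-\eta^2m/2}\,\E[Z_r;A]\le K\,\E[1+\xi;A].
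\]
The constant $K$ does not depend on $\eta$, $r$ or $A$. Letting $\eta\downarrow0$ and applying Lemma \ref{Lreduce} proves both theorems.

\section{Proof of Theorem \ref{T3}}\label{AppT3}

Again put $f(y)=y^\kappa e^{-y^2/2}$. Since $g$ is regular and $I_\kappa(g)<\infty$, we have $h(v)\to\infty$. Replace $g$ by the smaller boundary $g\wedge(2\vee v^{3/4})$. It is regular, and its integral is finite because $f(h\wedge v^{1/4})\le f(h)+f(v^{1/4})$. We then have $g(0)=2x$. Moreover, there is $v_0\ge1$ such that $h$ is non-decreasing and $2\le h(v)\le v^{1/4}$ on $[v_0,\infty)$.

The measure $\mu(d\lm)=f(h(1/\lm))\,d\lm/\lm$ on $(0,1/v_0]$ is finite. For $z\ge0$ and integers $k\ge0$, define
\[
U(z,k)=\int\frac{\sinh(\lm z)}{\lm}\,(\cosh\lm x)^{-k}\,\mu(d\lm).
\]
Then $U\ge0$, $U(0,k)=0$, and
\begin{equation}\label{harm}
U(z,k)=\tfrac12U(z+x,k+1)+\tfrac12U(z-x,k+1)\qquad\text{for }z\ge x.
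\end{equation}
By dominated convergence, $U(x,k)\to0$ as $k\to\infty$. Call a state $(z,k)$ \emph{critical} if $g(kx^2)-x<z\le g(kx^2)$.

\begin{lemma}\label{Lcrit}
For all sufficiently large $k$ and all critical states $(z,k)$,
\[
U(z,k)\ge\frac z{100}\quad\text{if }\kappa=3,\qquad\quad U(z,k)-U(z-x,k+1)\ge\frac x{50}\quad\text{if }\kappa=1.
\]
\end{lemma}

\begin{proof}
Put $v=kx^2$, $h=h(v)$ and $J=[h/\sqrt v,(h+1)/\sqrt v]$. For large $k$, we have $J\subseteq[1/v,1/v_0]$. For $\lm\in J$, it follows that $f(h(1/\lm))\ge f(h)$. Also $\lm g(v)-\lm^2v/2\ge(h^2-1)/2$ and $(\cosh\lm x)^{-k}\ge e^{-\lm^2v/2}$. Therefore
\begin{equation}\label{Jint}
\int_Je^{\lm g(v)}(\cosh\lm x)^{-k}\mu(d\lm)\ge e^{(h^2-1)/2}f(h)\ln\Big(1+\frac1h\Big)\ge\frac{h^{\kappa-1}}4.
\end{equation}
On $J$ we have $\lm x\le1$ and $\lm z\ge\lm g(v)-1\ge3$.

If $\kappa=3$, use $\sinh(\lm z)\ge e^{\lm g(v)}/(4e)$ and $1/\lm\ge z/(2h^2)$ on $J$. Then (\ref{Jint}) gives $U(z,k)\ge z/(32e)\ge z/100$.

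If $\kappa=1$, the addition formula for $\sinh$ gives
\[
U(z,k)-U(z-x,k+1)=\int\cosh(\lm z)\,\frac{\tanh(\lm x)}{\lm}\,(\cosh\lm x)^{-k}\mu(d\lm).
\]
On $J$ we have $\cosh(\lm z)\ge e^{\lm g(v)}/(2e)$ and $\tanh(\lm x)/\lm\ge x/2$. By (\ref{Jint}), the integral is at least $x/(16e)\ge x/50$.
\end{proof}

Fix an even $n\ge2$ such that Lemma \ref{Lcrit} holds for $k\ge n$ and $100\,U(x,n)<x$. Start at $Y_0=x$ and take symmetric steps $\pm x$. During the first $n$ steps, stop at the first departure from the path $x,2x,x,2x,\ldots,x$. Let $D$ be the event that no departure occurs. Then $\Pr(D)=2^{-n}$, and $Y_n=x$ on $D$.

On $D$, from time $n$ on, stop on reaching $0$, and take symmetric steps $\pm x$ from all positive states which are not critical. At a critical state $(z,k)$, proceed as follows.
\begin{itemize}
\item If $\kappa=3$, stop.
\item If $\kappa=1$, move to $z-x$ with probability $z/(z+x)$. With the remaining probability, move to $2z$ and stop.
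\end{itemize}
Let $\tau$ be the time of stopping, and keep $Y$ constant afterwards. Then $Y$ is a non-negative martingale. It converges almost surely, and each step up to $\tau$ has size at least $x$, so $\tau<\infty$ almost surely. Statements (I) and (II) hold by construction.

We claim that $\E[Y_\tau\mid D]\le100\,U(x,n)$. Suppose first that $\kappa=3$. By (\ref{harm}), $U(Y_{k\wedge\tau},k\wedge\tau)$, $k\ge n$, is a non-negative martingale given $D$. The terminal state is critical or has $Y_\tau=0$. The claim follows from Fatou's lemma and Lemma \ref{Lcrit}.

Now suppose that $\kappa=1$. Given $D$, the process $U(Y_k,k)\I_{\{\tau>k\}}$, $k\ge n$, is a non-negative super-martingale. By Lemma \ref{Lcrit}, its conditional mean drops by at least $x/50$ at each critical state visited before $\tau$. The expected number of such visits is therefore at most $50\,U(x,n)/x$. Each visit contributes $2z\cdot x/(z+x)\le2x$ to the expected terminal value. This proves the claim.

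Finally, $Y_\tau=Y_n$ outside $D$, and $\E[Y_n]=x$. Hence
\[
\E[Y_\tau]=x-\Pr(D)\big(x-\E[Y_\tau\mid D]\big)<x,
\]
which is (III).

\section{Proof of Theorem \ref{T4}}\label{AppT4}

\begin{lemma}\label{Lquad}
Let $c>0$, $s=\sqrt{c^2+v}$ and $F(z,v)=(z^2-s^2)/s$, so that $F_z=2z/s$. At every point with $|z|\le s$, the following statements hold.

(I) $-s\le F\le|z|-s\le0$, and the inequalities (\ref{diff}) hold.

(II) If $(z+d)^2\le s^2+d^2$, then $F(z+d,v+d^2)\ge F(z,v)+F_z(z,v)\,d$.

(III) For every $d$, $F(z,v)+F_z(z,v)\,d\le2z(z+d)/s-s$.
\end{lemma}

\begin{proof}
The bounds on $F$ are clear. Also $F_{zz}=2/s$ and $F_v+F_{zz}/2=(s^2-z^2)/(2s^3)$, which proves (I). Next,
\[
F(z,v)+F_z(z,v)\,d=\frac{(z+d)^2-(s^2+d^2)}s=\frac{2z(z+d)-z^2}s-s.
\]
The last expression gives (III). In (II), the numerator of the middle expression is non-positive. Replacing its denominator by $\sqrt{s^2+d^2}$ cannot decrease it, and produces $F(z+d,v+d^2)$.
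\end{proof}

\subsection{Sufficiency}

Suppose that $g(v)\le C+\sqrt v$ for all $v$. Define $Z$ and $\xi$ as in Appendix \ref{AppPre} with this $C$, and put $s_t=\sqrt{1+V_t}$. Then $Z_t\le s_t$ for $t<\tau$. Fix a test event $A$ at time $r$, with $V_r\le m$ on $A$, and let
\[
\rho=\tau\wedge\inf\{t\ge r:Z_t\le0\}.
\]
On $A$, we have $\rho>r$ and $0<Z_t\le s_t$ for $r\le t<\rho$. If $\rho<\infty$, then $Z_\rho^+\le\xi$, because either $Z_\rho\le0$ or $\rho=\tau$.

Let $F$ be the function of Lemma \ref{Lquad} with $c=1$, and define $W$ by (\ref{W}). On $A$, the integrand lies in $[0,2]$ on $(r,\rho]$. Lemmas \ref{Lito} and \ref{Lquad} give
\[
W_t\le F(Z_t,V_t)\le Z_t-s_t\le0\quad\text{for }r\le t<\rho,\qquad\quad W_\rho\le2\xi-s_{\rho-}\quad\text{if }\rho<\infty.
\]
So Lemma \ref{Ltest} applies with $\sigma=\rho$. Taking the lower limit in $W_t+s_t\le Z_t$ shows that the bound on $W_\rho$ also holds when $\rho=\infty$. Consequently,
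\[
\E[s_{\rho-};A]\le2\,\E[\xi]+\sqrt{1+m}<\infty.
\]
The local sub-martingale $\I_A(Z_{\rho\wedge t}-Z_r)$, $t\ge r$, is thus bounded from above by the integrable variable $\I_A(s_{\rho-}+\xi)$. By Lemma \ref{Lclose}, $Z_\rho$ exists on $A$ and
\[
\E[Z_r;A]\le\E[Z_\rho;A]\le\E[\xi;A].
\]
Sufficiency now follows from Lemma \ref{Lreduce}.

\subsection{Necessity}

We use a martingale of the familiar double-or-nothing type. Given $0<x_0<x_1<\cdots$ with $x_k\to\infty$, let $Y_0=x_0$. From $x_k$, let $Y$ move to $x_{k+1}$ with probability $x_k/x_{k+1}$, and otherwise to $0$, where it stays. Then $Y$ is a martingale, and it reaches $x_k$ with probability $x_0/x_k$. Its absorption time $\tau$ is almost surely finite and $Y_\tau=0$. So optional stopping fails for $X=-Y$, although (\ref{int}) holds.

Suppose that $g(v)-\sqrt v$ is unbounded from above. Since $g$ is locally bounded, $\limsup_{v\to\infty}(g(v)-\sqrt v)=\infty$. Put $x_0=g(0)$ and $w_0=0$. Recursively, choose $w_{k+1}>w_k$ such that
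\[
g(w_{k+1})\ge x_k+\sqrt{w_{k+1}}\qquad\text{and}\qquad x_{k+1}:=x_k+\sqrt{w_{k+1}-w_k}\ge2^{k+1}x_k.
\]
For $k<\tau$, we have $[Y]_k=w_k$ and $Y_k=x_k\le g(w_k)$. Thus (\ref{region}) holds, and the theorem is proved.

In this example, $x_k-\sqrt{w_k}\le x_{k-1}$ for $k\ge1$. Hence
\[
\E\Big[\sup_k\big(Y_k-\sqrt{[Y]_k}\big)\Big]\le x_0+\sum_{k\ge1}x_{k-1}\frac{x_0}{x_k}\le2x_0,
\]
which justifies the remark following Theorem \ref{T4}.

\section{Proof of Theorem \ref{T5}}\label{AppT5}

Choose $y_0>0$ such that $\psi(y)\ge(c/c_\beta)y$ for $y\ge y_0$, and put $M=c(1+y_0)$. For $\lm>0$, define $F$ by (\ref{F}) with
\[
a(v)=c\,R(v),\qquad R(v)=\sqrt{M^2+\lm^2(1+v)}.
\]
Then $0\le a'=c\lm^2/(2R)\le\lm^2/2$.

Let $d\le\beta\sqrt{1+v}$, and write $R=R(v)$ and $y=\lm d\le\beta R$. We have
\[
j:=a(v+d^2)-a(v)=c\big(\sqrt{R^2+y^2}-R\big).
\]
If $y\le y_0$, then $j\le cy^2/(2M)=y^2/(2(1+y_0))\le\psi(y)$ by (\ref{psi}). The ratio $(\sqrt{R^2+y^2}-R)/y$ increases in $y>0$ and equals $1/c_\beta$ at $y=\beta R$. So for $y>y_0$ we also have $j\le(c/c_\beta)y\le\psi(y)$.

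Define $Z$ and $\xi$ as in Appendix \ref{AppPre} with the given $C$. Fix a test event $A$ at time $r$, with $V_r\le m$ on $A$. By the preceding paragraph and Lemma \ref{Lexp}(II), (\ref{jump}) holds before $\tau$. For $t<\tau$, we have $\lm Z_t\le\lm c\sqrt{1+V_t}\le a(V_t)$, so $F_z(Z_t,V_t)\le1$. Lemmas \ref{Lito} and \ref{Lexp} now give, on $A$,
\[
W_t\le F(Z_t,V_t)\le\lm^{-1}\wedge Z_t^+\quad\text{for }r\le t<\tau,\qquad\quad W_\tau\le\xi\quad\text{if }\tau<\infty.
\]
Thus Lemma \ref{Ltest} applies with $\sigma=\tau$, and $W_\tau\le\xi$ also when $\tau=\infty$. We obtain $e^{-a(m)}\E[Z_r;A]\le\E[\xi;A]$. Letting $\lm\downarrow0$ gives $\E[Z_r;A]\le e^{cM}\E[\xi;A]$. Lemma \ref{Lreduce} proves the first assertion.

For the second, take the double-or-nothing martingale of Appendix \ref{AppT4} with $x_k=c_\beta(1+\beta^2)^{k/2}$. Then $x_{k+1}-x_k=\beta(1+\beta^2)^{k/2}$, and hence $1+[Y]_k=(1+\beta^2)^k$ for $k<\tau$. So $X=-Y$ satisfies the jump bound at all times, and (\ref{region}) holds with $g(v)=c_\beta\sqrt{1+v}$. Yet $Y_\tau=0$.

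\section{Proof of Corollary \ref{C2}}\label{AppC2}

Write $H(y)=C+c\sqrt{2y\ln\ln(y+3)}$. Choose $B\ge1$ and $m$ such that $c^2<m<\E[Y_1^2\wedge B^2]$. Put
\[
V_n=\sum_{i=1}^n(Y_i^2\wedge B^2),\qquad\theta_k=\inf\{n\ge k:V_n<mn\}.
\]
By Hoeffding's inequality, $\Pr\{V_n<mn\}\le e^{-\varepsilon n}$ for some $\varepsilon>0$. Hence
\begin{equation}\label{rem}
\E\big[|S_{\theta_k}|;\,\theta_k<\tau\big]\le\sum_{n\ge k}H(n)e^{-\varepsilon n}\longrightarrow0\qquad\text{as }k\to\infty.
\end{equation}
In particular, $S_{\tau\wedge\theta_k}$ is integrable. For $n<\tau\wedge\theta_k$, we have $n\le k+V_n/m$, and so $|S_n|\le H(k+V_n/m)$. Since $c^2<m$, there is a constant $C_k>0$ such that
\[
H(k+v/m)\le g_k(v):=C_k\vee\sqrt{2v\ln\ln(v+3)}\qquad\text{for all }v\ge0.
\]
The boundary $g_k$ is regular and $I_1(g_k)=\infty$. Corollary \ref{C1} gives
\[
0=\E[S_{\tau\wedge\theta_k}]=\E[S_\tau;\,\tau\le\theta_k]+\E[S_{\theta_k};\,\theta_k<\tau].
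\]
Let $k\to\infty$. Dominated convergence and (\ref{rem}) yield $\E[S_\tau]=0$.

For $c>1$, apply the construction of Appendix \ref{AppT3} with $\kappa=3$ and $g(v)=2\vee c\sqrt{2v\ln\ln(v+3)}$. Here $x=1$, and the martingale constructed is a stopped simple random walk started at $1$. Subtracting $1$ gives the required counterexample.

\section{Proof of Theorem \ref{T6}}\label{AppT6}

\subsection{Proof of (\ref{max2}) and (\ref{max3})}

By Theorem \ref{T4}, $X_\tau$ exists and is integrable. Put $Z_t=X_{\tau\wedge t}$, $V=[Z]$, $s_t=\sqrt{C^2+V_t}$ and $s_{0-}=C$. Let $F$ be the function of Lemma \ref{Lquad} with $c=C$, and define $W$ by (\ref{W}) with $r=0$. Then $W$ is a local martingale, constant after $\tau$, with $W_0=X_0^2/C-C$. Lemmas \ref{Lito} and \ref{Lquad} give
\[
W_t\le|X_t|-s_t\le0\quad\text{for }t<\tau,\qquad\quad W_\tau\le2|X_\tau|-s_{\tau-}\quad\text{if }\tau<\infty.
\]
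By Lemma \ref{Lclose}, $W$ converges and $\E[W_\tau]\ge\E[W_0]$. Passing to the limit in the first inequality shows that the bound on $W_\tau$ also holds when $\tau=\infty$. Therefore
\[
\E[s_{\tau-}]\le2\,\E|X_\tau|+C-\E[X_0^2]/C.
\]
Since $\sup_{t<\tau}|X_t|\le s_{\tau-}$, this proves (\ref{max2}). Adding $\E|X_\tau|$ gives (\ref{max3}).

\subsection{Sharpness of the Constants}

Fix $p,\varepsilon\in(0,1)$. We construct a non-negative martingale with $X_0=1$ in rounds, each lasting two units of time. A round starts from a state with $X=\sqrt{1+[X]}=x$ and has two stages.

\emph{Stage 1.} The process waits for one unit of time and then jumps. With probability $p$, it moves to $x+\varepsilon x(1-p)/p$ and is stopped. Otherwise it moves to $z=(1-\varepsilon)x$, and $1+[X]$ becomes $s^2=(1+\varepsilon^2)x^2$. This jump has mean zero.

\emph{Stage 2.} Let $L\in[0,z]$ be a random level, not revealed in advance, with conditional distribution
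\[
\Pr\{L\le y\}=\frac{s^2-z^2}{s^2-y^2},\qquad0\le y\le z.
\]
The process decreases linearly from $z$, at speed $z$, until it reaches $L$. This motion adds nothing to $[X]$. If $L=0$, the process is stopped at $0$. If $L>0$, it jumps to $(s^2+L^2)/(2L)$ and waits there until the round ends. Direct integration gives
\[
\E\Big[\frac{s^2+L^2}{2L};\,0<L\le y\Big]=\frac{(s^2-z^2)\,y}{s^2-y^2}=y\Pr\{L\le y\}.
\]
So during this stage, the current value is the conditional mean of the value at the end of the round. Moreover,
\[
s^2+\Big(\frac{s^2-L^2}{2L}\Big)^2=\Big(\frac{s^2+L^2}{2L}\Big)^2,
\]
so the next round again starts with $X=\sqrt{1+[X]}$.

Thus $X$ is a martingale in its augmented natural filtration, and $X_t^2\le1+[X]_t$ before the time $\tau$ at which it is stopped. Each round stops the process with probability at least $p$, so $\tau<\infty$ almost surely.

Put $q=(1-p)(1-\varepsilon)$. A round which starts at $x$ contributes $(1-q)x$ to the expected stopped value, and passes an expected value $qx$ to the next round. Therefore
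\[
\E[X_\tau]=\sum_{n\ge0}q^n(1-q)=1.
\]
The same round ends at $0$ with probability $(1-p)\,2\varepsilon/(1+\varepsilon^2)$, and then $\sup_{t<\tau}X_t\ge x$. Summing over the rounds gives
\[
\E\Big[\sup_{t<\tau}X_t;\,X_\tau=0\Big]\ge\frac{2\varepsilon(1-p)}{(1+\varepsilon^2)(1-q)}.
\]
The right side tends to $2$ as $p\downarrow0$ and then $\varepsilon\downarrow0$. Since $C-\E[X_0^2]/C=0$, the constant $2$ in (\ref{max2}) is best possible. Finally, $\E[\sup_tX_{\tau\wedge t};\,X_\tau>0]\ge\E[X_\tau]=1$, so the constant $3$ in (\ref{max3}) is best possible as well.

\end{document}
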